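# NESTED ANCHORING METHODS FOR SOLVING PSEUDO-MONOTONE VARIATIONAL INEQUALITIES FROM INEXACT OR SAMPLED VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two methods for variational inequalities with an $L$-Lipschitz pseudo-monotone operator in a real separable Hilbert space. Both use $L$ and a bound $R$ on the distance from the starting point to a solution. The first finds a point with residual at most $\varepsilon$ from $\widetilde O(L^2R^2/\varepsilon^2)$ operator values, even if every value has an arbitrary error of size $\varepsilon$ divided by a polylogarithmic factor. The second uses unbiased samples that are $L$-Lipschitz in mean square, have a known variance bound $\sigma^2$ at the starting point, and can be evaluated at two points. It succeeds with high probability after $\widetilde O((L^2R^2+\sigma^2)/\varepsilon^2)$ evaluations, whereas the established guarantees for this class have order $\varepsilon^{-4}$. Among dimension-independent bounds, the new one is optimal up to logarithmic factors. In the same sense, order $\varepsilon^{-4}$ is unavoidable if the mean-square condition is dropped or if pseudo-monotonicity is weakened to the Minty condition.

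2020 *Mathematics Subject Classification.* 47J20, 65K15, 90C15, 90C33, 68Q25.

*Key words and phrases.* Stochastic variational inequality, pseudo-monotone mapping, inexact oracle, variance reduction, oracle complexity.

## 1. Introduction

Let $\mathcal H$ be a real separable Hilbert space, let $C\subset\mathcal H$ be nonempty, closed and convex, and let $A:C\to\mathcal H$. We study the problem

$$\text{(VI)}\qquad \text{find } x^*\in C \text{ with } \langle Ax^*,x-x^*\rangle\ge 0\quad\text{for all } x\in C .$$

With $N_C$ denoting the normal cone, accuracy is measured by

$$\operatorname{res}(x):=\operatorname{dist}\big(0,\,Ax+N_C(x)\big),\qquad x\in C .$$

A point with $\operatorname{res}(x)\le\varepsilon$ is an *$\varepsilon$-solution*. When $C=\mathcal H$, this means $\|Ax\|\le\varepsilon$.

Projection methods for (VI) go back to Korpelevich [15]. Tan, Gibali and Qin [20] proved strong convergence of three self-adaptive anchored methods for pseudo-monotone $A$ with a fixed point constraint, and applied them to optimal control. Their theorems assume exact values of $A$. In control problems these values come from integrating differential equations, so they are only approximate. If the system has random data, they are expectations and have to be sampled. This raises the question of how accurately a pseudo-monotone operator must be known, and how many samples are needed.

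The descent estimates in [20, Lemmas 3.3, 3.6 and 3.8], like the other standard ones, use pseudo-monotonicity only through the *Minty condition*

$$\text{(M)}\qquad \langle Ay,y-x^*\rangle\ge0\quad\text{for all } y\in C .$$

Suppose that $A$ is $L$-Lipschitz and that the starting point is within distance $R$ of $x^*$. While the residual exceeds $\varepsilon$, an extragradient step reduces the squared distance to $x^*$ by about $\varepsilon^2/L^2$. An error of size $\delta$ in $A$ may increase it by about $\delta R/L$. The usual argument therefore needs $\delta\lesssim\varepsilon^2/(LR)$. Its stochastic version needs about $L^2R^2\sigma^2/\varepsilon^4$ samples.

We show that these losses are unavoidable under (M) alone, and that they can be removed by using pseudo-monotonicity in full. Put $K=LR/\varepsilon$. The notation $\widetilde O$ hides powers of $\log(2K)$ and the logarithm of the inverse failure probability.

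- Arbitrary errors of size $\varepsilon/\operatorname{polylog}(2K)$ can be tolerated, with $\widetilde O(K^2)$ operator values (Theorem 3.5).
- If the samples are Lipschitz in mean square and each can be evaluated at two points, then $\widetilde O(K^2+\sigma^2/\varepsilon^2)$ evaluations suffice (Theorem 3.6). This is our main result.
- Up to logarithmic factors, no better dimension-independent bound is possible. Without the mean-square condition, or with only (M), the cost is at least of order $K^2\sigma^2/\varepsilon^2$, again up to logarithmic factors (Theorems 4.2 and 4.3).

Cost means the number of operator evaluations. The metric projection $P_C$ is assumed to be available exactly.

### 1.1. Relation with previous work

With exact values, the extragradient method needs $O(K^2)$ evaluations under (M); see Dang and Lan [9]. Stochastic pseudo-monotone problems were treated by Iusem, Jofré, Oliveira and Thompson [12, 13] and by Boţ, Mertikopoulos, Staudigl and Vuong [4]. These papers bound the mean *squared* natural residual. In our normalization, their complexities have order $\varepsilon^{-4}$, up to logarithmic factors. The line search method of [13] already uses Lipschitz samples evaluated at several points. So does the method of Pethick et al. [19] for weak Minty problems, which has the same order.

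Much more is known for monotone operators. Cai, Song, Guzmán and Diakonikolas [5] obtained order $\varepsilon^{-3}$. Chen and Luo [8] reached $\widetilde O(K+\sigma^2/\varepsilon^2)$ for unconstrained convex-concave problems by adapting the recursive regularization of Allen-Zhu [1]. See Lee and Kim [16] for recent results on stochastic monotone inclusions, and Zhou [23] for monotone finite sums. The regularization argument does not carry over to our setting, because adding a multiple of $x-c$ to a pseudo-monotone operator can destroy pseudo-monotonicity.

Restriction to a ball does preserve it. Hence every ball centred in $C$ contains its own Minty point, and an error can be charged against the radius of that ball instead of $R$. Our main tool, Lemma 3.4, passes from small balls to large ones by selecting a *single* separating half-space, so errors do not accumulate between scales. It uses only slightly more small balls than the square of the ratio of the radii. This is what makes variance reduction so effective.

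Several ingredients are borrowed. The anchored step has the form introduced by Halpern [10]. Subproblems on balls were used in convex minimization by Carmon et al. [7]. Sampling differences from a reference point follows Johnson and Zhang [14], and nested reference points appear in Zhou, Xu and Gu [22]. The lower bounds use the chain and random embedding techniques of [6, 18, 21] and the Bernoulli masking of Arjevani et al. [2].

Section 2 collects preliminaries. Section 3 presents the two algorithms, and Section 4 contains the examples that give the lower bounds.

## 2. Preliminaries

We write $B(c,r)$ for the closed ball with centre $c$ and radius $r$. The projection $P_C$ is nonexpansive and satisfies

$$x-P_Cx\in N_C(P_Cx),\quad\text{that is,}\quad \langle x-P_Cx,z-P_Cx\rangle\le0\quad\forall z\in C. \tag{2.1}$$

For $\theta\in[0,1]$ we have the identity

$$\|\theta c+(1-\theta)q-z\|^2=\theta\|c-z\|^2+(1-\theta)\|q-z\|^2-\theta(1-\theta)\|q-c\|^2. \tag{2.2}$$

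**Definition 2.1.** A mapping $A:C\to\mathcal H$ is *pseudo-monotone* if, for all $x,y\in C$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

For such a mapping, every solution of (VI) satisfies (M). The following local statement is classical.

**Lemma 2.2.** *Let $A$ be continuous and pseudo-monotone, let $c\in C$ and let $r>0$. There is $z\in C\cap B(c,r)$ such that $\langle Ay,y-z\rangle\ge0$ for all $y\in C\cap B(c,r)$.*

*Proof.* Let $Y\subset C\cap B(c,r)$ be finite. A variational inequality with a continuous operator on a finite-dimensional compact convex set has a solution [11]. Thus some $z\in\operatorname{conv}Y$ satisfies $\langle Az,y-z\rangle\ge0$, and hence $\langle Ay,y-z\rangle\ge0$, for all $y\in Y$. So the weakly compact sets $\{z\in C\cap B(c,r):\langle Ay,y-z\rangle\ge0\}$, indexed by $y\in C\cap B(c,r)$, have the finite intersection property. They therefore have a common point. □

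The next lemma is the median device of Nemirovski and Yudin [18]; see also [17].

**Lemma 2.3.** *Let $X$ be a random vector in $\mathcal H$ with $\mathbb E\|X-\mathbb EX\|^2\le v$, and let $t>0$ and $k\in\mathbb N$. From $k(1+\lfloor36v/t^2\rfloor)$ independent copies of $X$ one can compute a vector that is within distance $t$ of $\mathbb EX$ with probability at least $1-e^{-k/8}$.*

*Proof.* Form $k$ groups of equal size and take their means. Select a mean that is within $2t/3$ of more than half of the means, or the first mean if there is none.

Call a mean good if it is within $t/3$ of $\mathbb EX$. By Chebyshev's inequality, each mean is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-k/8}$. In that case every good mean qualifies for selection, and every qualifying mean is within $2t/3$ of a good one. □

**Lemma 2.4** ([3])**.** *There are a constant $k_0\ge1$ and a $k_0$-Lipschitz mapping $Q$ from the closed unit ball of $\ell^2$ to its unit sphere such that $Qw=w$ whenever $\|w\|=1$.*

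## 3. Main results

We work under the following conditions.

**(C1)** The mapping $A:C\to\mathcal H$ is pseudo-monotone and $L$-Lipschitz continuous.

**(C2)** A point $x_0\in C$ is given, and (VI) has a solution $x^*$ with $\|x^*-x_0\|\le R$.

The numbers $L$ and $R$ are known. Fix $0<\varepsilon\le LR$, so that $K=LR/\varepsilon\ge1$, and set

$$m=8+\lceil\log_2K\rceil,\qquad \Delta=\frac1{m^2},\qquad b=m^5,\qquad \eta=\frac{\Delta}{8b},\qquad \delta=\frac{\eta\varepsilon}4=\frac{\varepsilon}{32m^7}. \tag{3.1}$$

Let $J$ be the least integer with $b^J\ge 2LR/\delta=64Km^7$. For $0\le j\le J$, put

$$r_j=2R\,b^{\,j-J},\qquad \kappa_j=1-(j+1)\Delta,\qquad I_1=m^{10}+6m^9,\qquad I=m^{10}+15m^9 . \tag{3.2}$$

Since $64Km^7\le m^{m+9}\le b^{m-1}$, we have

$$J+1\le m,\qquad \kappa_j\ge1-\frac1m\ge\frac78,\qquad Lr_0\le\delta,\qquad b^J<64Km^{12}. \tag{3.3}$$

### 3.1. First algorithm

The algorithm works with half-spaces whose normals are slightly inaccurate.

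**Definition 3.1.** A pair $(y,g)$ with $y\in C$ and $\|g\|=1$ is a *cut* if

$$z\in C,\quad \langle Ay,y-z\rangle\ge0\quad\Longrightarrow\quad\langle g,z-y\rangle\ge-\eta\|z-y\| . \tag{3.4}$$

It is a *level-$j$ cut at $c$* if, in addition,

$$\|y-c\|\le r_j\qquad\text{and}\qquad\langle g,y-c\rangle\ge\kappa_jr_j . \tag{3.5}$$

The procedure $\mathrm{CUT}_j(c)$ looks for a level-$j$ cut at $c$. Below, "return" ends the current call, while "stop" and "abort" end the whole algorithm. After an abort, the output is $x_0$.

---

**Algorithm 1**

**Initialization:** Choose the parameters by (3.1) and (3.2), and run $\mathrm{CUT}_J(x_0)$. If this call returns a pair, abort.

**Procedure $\mathrm{CUT}_0(c)$:** Obtain an approximation $a$ of $Ac$. Put $w(\lambda)=P_C(c-\lambda a)$ and $\lambda_0=3r_0/(2\varepsilon)$.

1. If $\|w(\lambda_0)-c\|\le r_0$, stop and output $w(\lambda_0)$.
2. Otherwise, find by bisection $\lambda\in(0,\lambda_0)$ with $\kappa_0r_0\le\|w(\lambda)-c\|\le r_0$. Return $y=w(\lambda)$ and $g=(y-c)/\|y-c\|$.

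**Procedure $\mathrm{CUT}_j(c)$ for $j\ge1$:** Put $r=r_j$, $h=r_{j-1}$, $s=r-h$ and $p_0=c$. For $n=0,\dots,I-1$:

1. Compute $(y_n,g_n)=\mathrm{CUT}_{j-1}(p_n)$.
2. If $\langle g_n,y_n-c\rangle\ge\kappa_jr$, return $(y_n,g_n)$.
3. Otherwise, take $\tau_n=h$ if $n<I_1$ and $\tau_n=\Delta h/2$ if $n\ge I_1$, and set

$$\begin{cases}q_n=P_C(p_n+\tau_ng_n),\\[2pt] \theta_n=1-s/\max\{s,\|q_n-c\|\},\\[2pt] p_{n+1}=\theta_nc+(1-\theta_n)q_n .\end{cases}$$

If the loop ends without a return, abort.

---

We first record the properties that do not depend on the accuracy of the vectors $a$.

**Lemma 3.2.** *Algorithm 1 is well defined, and its output lies in $C\cap B(x_0,2R)$. For each $j$, it calls $\mathrm{CUT}_j$ at most*

$$I^{J-j}\le e^{15}\,(2R/r_j)^2 \tag{3.6}$$

*times.*

*Proof.* If $c\in C$, the choice of $\theta_n$ gives $p_n\in C\cap B(c,s)$. Hence all centres lie in $C$, and $B(p_n,r_{j-1})\subset B(c,r_j)$. This proves the claim about the output.

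The function $\lambda\mapsto\|w(\lambda)-c\|$ is $\|a\|$-Lipschitz and vanishes at $0$. Until it succeeds, bisection maintains an interval on which this function passes from below $\kappa_0r_0$ to above $r_0$. Such an interval is longer than $\Delta r_0/\|a\|$. So the search ends after $O(\log(2+m^2\|a\|/\varepsilon))$ projections, with no further operator values.

Finally, $I=b^2(1+15/m)$ and $J\le m$, which gives (3.6). □

**Lemma 3.3.** *Assume (C1) and $\|a-Ac\|\le\delta$. Then $\mathrm{CUT}_0(c)$ either stops with an $\varepsilon$-solution or returns a level-$0$ cut at $c$.*

*Proof.* Let $y=w(\lambda)$ be the point produced, with $\lambda=\lambda_0$ if the procedure stops. In both cases $\|y-c\|\le r_0$, so

$$\|Ay-a\|\le Lr_0+\delta\le2\delta .$$

By (2.1), we also have $(c-y)/\lambda-a\in N_C(y)$. If the procedure stops, it follows that

$$\operatorname{res}(y)\le r_0/\lambda_0+2\delta=2\varepsilon/3+2\delta\le\varepsilon .$$

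Otherwise, let $z\in C$ satisfy $\langle Ay,y-z\rangle\ge0$. Then

$$\langle y-c,z-y\rangle\ge\lambda\langle a,y-z\rangle\ge-2\lambda_0\delta\|z-y\| .$$

Divide by $\|y-c\|\ge\kappa_0r_0$. Since $2\lambda_0\delta/(\kappa_0r_0)=3\delta/(\kappa_0\varepsilon)\le\eta$, we obtain (3.4). Property (3.5) holds by construction. □

The next lemma is the central step. The tolerance $\eta$ is the same at all levels.

**Lemma 3.4.** *Assume (C1), and assume that every approximation used at level $0$ has error at most $\delta$. Then each call $\mathrm{CUT}_j(c)$ either stops the algorithm with an $\varepsilon$-solution or returns a level-$j$ cut at $c$.*

*Proof.* We use induction on $j$, starting from Lemma 3.3. Let $j\ge1$, and suppose that no inner call stops the algorithm. Then each $(y_n,g_n)$ is a level-$(j-1)$ cut at $p_n$. In particular, $y_n\in C\cap B(c,r)$, so a pair returned in step 2 is a level-$j$ cut at $c$. It remains to show that the test in step 2 cannot fail for all $n<I$. Suppose that it does.

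Let $z\in C\cap B(c,r)$ be given by Lemma 2.2. Put

$$D_n=\|p_n-z\|^2,\qquad \Gamma=r^2-s^2=2sh+h^2\le2bh^2 .$$

We have $\langle Ay_n,y_n-z\rangle\ge0$ and $\|z-y_n\|\le2r=2bh$. Hence (3.4) and (3.5) give

$$\langle g_n,z-p_n\rangle=\langle g_n,y_n-p_n\rangle+\langle g_n,z-y_n\rangle\ge(\kappa_{j-1}-\Delta/4)h .$$

Since $P_C$ is nonexpansive and $z\in C$,

$$\|q_n-z\|^2\le D_n-2\tau_n(\kappa_{j-1}-\Delta/4)h+\tau_n^2 . \tag{3.7}$$

If $\theta_n>0$, then $(1-\theta_n)\|q_n-c\|^2=s\|q_n-c\|\ge s^2$. Together with (2.2) and $\|c-z\|\le r$, this gives

$$D_{n+1}\le(1-\theta_n)\|q_n-z\|^2+\theta_n\Gamma . \tag{3.8}$$

This inequality is trivial when $\theta_n=0$. We now treat the two step sizes separately.

**Claim 1.** $D_{I_1}\le\Gamma$.

For $n<I_1$ we have $\tau_n=h$. By (3.3) and (3.7),

$$\|q_n-z\|^2\le D_n-(1-3/m)h^2 .$$

Then (3.8) yields $D_{n+1}\le\max\{\Gamma,\,D_n-(1-3/m)h^2\}$. The claim follows because $D_0\le b^2h^2$ and

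$$I_1(1-3/m)=b^2(1+6/m)(1-3/m)\ge b^2 .$$

**Claim 2.** $D_{n+1}\le D_n-\Delta^2h^2/4$ for $I_1\le n<I$.

Write $\tau=\Delta h/2$. The failure of the test limits the outward component of $g_n$:

$$\langle g_n,p_n-c\rangle=\langle g_n,y_n-c\rangle-\langle g_n,y_n-p_n\rangle<\kappa_jr-\kappa_{j-1}h\le\kappa_js .$$

Since $c\in C$ and $\|p_n-c\|\le s$, it follows that

$$\|q_n-c\|^2\le\|p_n+\tau g_n-c\|^2\le s^2+2\tau\kappa_js+\tau^2 .$$

For $t\ge1$ we have $1-1/t\le(t^2-1)/2$. Therefore $\theta_n\le\tau\kappa_j/s+\tau^2/(2s^2)$. Using $\tau\le h\le s$ and $3h/s=3/(b-1)\le\Delta/2$, we get

$$\theta_n\Gamma\le\Big(\frac{\tau\kappa_j}s+\frac{\tau^2}{2s^2}\Big)(2sh+h^2)\le2\tau\kappa_jh+\frac{3\tau h^2}s\le2\tau\kappa_jh+\frac{\tau\Delta h}2 .$$

Combine this with (3.7), (3.8) and $\kappa_{j-1}-\kappa_j=\Delta$. The result is

$$D_{n+1}\le D_n-2\tau h\Big(\Delta-\frac\Delta4\Big)+\tau^2+\frac{\tau\Delta h}2=D_n-\frac{\Delta^2h^2}4 ,$$

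which proves Claim 2.

Since $I-I_1=9m^9$, the two claims give

$$D_I\le2m^5h^2-\frac{9m^9}{4m^4}h^2<0 .$$

This contradiction completes the induction. □

We can now prove the guarantee for inexact values.

**Theorem 3.5.** *Assume (C1) and (C2), and let $0<\varepsilon\le LR$. Suppose that each requested value of $A$ has error at most $\delta=\varepsilon/(32m^7)$. The errors may depend on the whole run. Then Algorithm 1 stops with an $\varepsilon$-solution after $O(K^2m^{24})$ operator values, where $m=8+\lceil\log_2K\rceil$ and the implied constant is absolute.*

*Proof.* By Lemma 3.4, it suffices to rule out a level-$J$ cut $(y,g)$ at $x_0$. Since $r_J=2R$, such a cut would satisfy

$$\langle g,x^*-y\rangle=\langle g,x^*-x_0\rangle-\langle g,y-x_0\rangle\le R-\tfrac78\cdot2R=-\tfrac34R .$$

On the other hand, (M) and (3.4) give $\langle g,x^*-y\rangle\ge-3\eta R$. This is impossible because $\eta<1/4$.

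Each call of $\mathrm{CUT}_0$ uses one operator value. By (3.3) and (3.6), there are at most $e^{15}b^{2J}=O(K^2m^{24})$ such calls. □

### 3.2. Second algorithm

Now let $A$ be accessible only through a measurable mapping $F(x,\xi)$ and independent samples of $\xi$. We add two conditions.

**(C3)** We have $\mathbb EF(x,\xi)=Ax$ on $C$, and $\mathbb E\|F(x_0,\xi)-Ax_0\|^2\le\sigma^2$ for a known $\sigma$.

**(C4)** For all $x,y\in C$, we have $\mathbb E\|F(x,\xi)-F(y,\xi)\|^2\le L^2\|x-y\|^2$.

Each sample may be evaluated at two points. The individual mappings $F(\cdot,\xi)$ need not be pseudo-monotone.

At scale $r$, Algorithm 1 visits about $R^2/r^2$ centres. Estimating the change of $A$ over distance $r$ takes about $L^2r^2/\delta^2$ samples. The product does not depend on $r$, which suggests the following method.

---

**Algorithm 2**

**Initialization:** Choose $\beta\in(0,1)$, and put $t=\delta/m$ and $k=\lceil8\ln(2I^J/\beta)\rceil$. Estimate $Ax_0$ by Lemma 2.3 with $X=F(x_0,\xi)$ and $v=\sigma^2$. Attach this estimate to the call $\mathrm{CUT}_J(x_0)$.

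**Iterative Steps:** Run Algorithm 1. Whenever a call $\mathrm{CUT}_j(c)$ with attached vector $a$ makes a call $\mathrm{CUT}_{j-1}(p)$, proceed as follows.

1. Using fresh samples, compute an estimate $d$ of $Ap-Ac$ by Lemma 2.3, with $X=F(p,\xi)-F(c,\xi)$ and $v=L^2r_j^2$.
2. Attach $a+d$ to the new call.

Each call of $\mathrm{CUT}_0$ uses its attached vector as the approximate operator value.

---

**Theorem 3.6.** *Assume (C1)–(C4), and let $0<\varepsilon\le LR$ and $\beta\in(0,1)$. With probability at least $1-\beta$, Algorithm 2 outputs an $\varepsilon$-solution. In every run, the number of evaluations of $F$ is*

$$O\!\left(\frac{m^{27}L^2R^2+m^{16}\sigma^2}{\varepsilon^2}\,\log\frac{2K}\beta\right)=\widetilde O\!\left(\frac{L^2R^2+\sigma^2}{\varepsilon^2}\right),$$

*with an absolute implied constant.*

*Proof.* We first check correctness. The total number of calls, and hence of estimates, is at most $\sum_{i=0}^JI^i\le2I^J$. When a difference is estimated, the points $c$ and $p$ are determined by earlier samples, and $\|p-c\|\le r_j$. By (C3) and (C4), Lemma 2.3 applies conditionally on the past. Each estimate therefore has error greater than $t$ with conditional probability at most $e^{-k/8}\le\beta/(2I^J)$.

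By the union bound, with probability at least $1-\beta$ all estimates have error at most $t$. A vector attached at level $0$ is a sum of $J+1$ estimates whose exact counterparts telescope to $Ac$. On this event its error is at most $(J+1)t\le\delta$. Theorem 3.5 allows arbitrary errors of this size, so the output is an $\varepsilon$-solution.

We now count evaluations. The initial estimate costs $O(k(1+m^2\sigma^2/\delta^2))$. For $1\le j\le J$, by (3.6) there are at most $e^{15}b^2(2R/r_j)^2$ calls at level $j-1$. Each costs $O(k(1+m^2L^2r_j^2/\delta^2))$. The total is therefore

$$O\!\left(k\Big[I^J+\frac{m^2\sigma^2}{\delta^2}+\frac{Jb^2m^2L^2R^2}{\delta^2}\Big]\right).$$

The stated bound follows from $I^J=O(K^2m^{24})$, $J\le m$, $b=m^5$, $\delta=\varepsilon/(32m^7)$ and $k=O(\log(2K/\beta))$. □

For finite sums, a single full evaluation is enough.

**Corollary 3.7.** *Let $A=\frac1M\sum_{i=1}^MA_i$ satisfy (C1) and (C2), and suppose that $\frac1M\sum_i\|A_ix-A_iy\|^2\le L^2\|x-y\|^2$ on $C$. For $0<\varepsilon\le LR$, an $\varepsilon$-solution can be found with probability at least $1-\beta$ from $M+\widetilde O(K^2)$ component evaluations.*

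*Proof.* Compute $Ax_0$ exactly, and sample the index $i$ uniformly in all other estimates of Algorithm 2. □

**Remark 3.8.** Theorem 3.6 also bounds the mean squared natural residual, which is the criterion used in [4, 12, 13]. Put $\rho(x)=L\|x-P_C(x-Ax/L)\|$. For $v\in N_C(x)$ we have $x=P_C(x+v/L)$, and so $\rho\le\operatorname{res}$. The function $\rho$ is $3L$-Lipschitz and vanishes at $x^*$. By Lemma 3.2, every output $\hat x$ thus satisfies $\rho(\hat x)\le9LR$. The choice $\beta=1/(81K^2)$ gives $\mathbb E\rho(\hat x)^2\le2\varepsilon^2$, at cost $\widetilde O(K^2+\sigma^2/\varepsilon^2)$.

## 4. Worst-case examples

In this section, a *method* may be randomized and knows $\mathcal H,C,x_0,L,R,\sigma$ and $\varepsilon$. In each *round* it chooses two points of $C$ and receives the values of $F(\cdot,\xi)$ at both, for a fresh sample $\xi$. It *solves a class in $T$ rounds* if, on every instance of the class, it uses at most $T$ rounds and outputs an $\varepsilon$-solution with probability at least $2/3$. The space $\mathcal H$ is part of the instance, so these are lower bounds on dimension-independent guarantees.

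### 4.1. Pseudo-monotone examples

For $N\ge2$ and $x\in\mathbb R^N$, put $S_0(x)=0$ and

$$S_i(x)=\sum_{l\le i}e^{1-x_l},\qquad \pi_i(x)=\min\{S_i(x),1\}-\min\{S_{i-1}(x),1\}\qquad(1\le i\le N).$$

Since $\pi_1>0$, we may define

$$G(x)=-\chi(x)\frac{\pi(x)}{\|\pi(x)\|},\qquad \chi(x)=\min\big\{1,\max\{0,\ln S_N(x)\}\big\}.$$

**Lemma 4.1.** *The mapping $G$ is pseudo-monotone and $3$-Lipschitz, and $\|G\|\le1$. It vanishes at $\bar x=(1+\ln N)(1,\dots,1)$. If $x_l\le1$, then $G_i(x)=0$ for all $i>l$. If $x_N\le1/2$, then $\|G(x)\|\ge1/2$.*

*Proof.* Clearly $\|G\|\le1$. The last three assertions follow from $S_N(\bar x)=1$ and $S_l(x)\ge e^{1-x_l}$.

The mapping $\pi$ is locally Lipschitz, and almost every $x$ satisfies $S_i(x)\ne1$ for all $i$. At such a point, let $l$ be the first index with $S_l(x)>1$, and put $l=N+1$ if there is none. The derivative of $\pi_i$ in a unit direction $v$ equals $-\pi_iv_i$ for $i<l$, equals $\sum_{i'<l}\pi_{i'}v_{i'}$ for $i=l$, and vanishes for $i>l$. The derivative of $\pi$ thus has norm at most $\sqrt2\|\pi\|$, so $\pi/\|\pi\|$ is $\sqrt2$-Lipschitz. As $\chi$ is $1$-Lipschitz with values in $[0,1]$, the mapping $G$ is $3$-Lipschitz.

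To prove pseudo-monotonicity, write $\pi_i(x)=\omega_i(x)e^{1-x_i}$. Each weight vector $\omega(x)$ has the form $(1,\dots,1,\vartheta,0,\dots,0)$ with $0<\vartheta\le1$. Any two such vectors are comparable coordinatewise. Put $\Phi(\omega,x)=\sum_i\omega_ie^{1-x_i}$. Then $\Phi(\omega(x),x)=\min\{S_N(x),1\}$, and convexity gives

$$\Phi(\omega(x),y)\ge\Phi(\omega(x),x)-\langle\pi(x),y-x\rangle . \tag{4.1}$$

Suppose that $\langle Gy,y-x\rangle<0$. Then $S_N(y)>1$ and $\langle\pi(y),y-x\rangle>0$. Exchanging $x$ and $y$ in (4.1), we obtain $\Phi(\omega(y),x)>1$. Hence $S_N(x)>1$ and $\Phi(\omega(x),x)=1$. Comparability now forces $\omega(x)\le\omega(y)$ and $\omega(x)\ne\omega(y)$. It follows that $\Phi(\omega(x),y)<\Phi(\omega(y),y)=1$, and (4.1) gives $\langle\pi(x),y-x\rangle>0$. Thus $\langle Gx,y-x\rangle<0$, as required. □

**Theorem 4.2.** *There are absolute constants $c_0,K_0>0$ such that the following holds for $K\ge K_0$ and $\sigma\ge0$.*

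(i) *A method that solves the class (C1)–(C4) in $T$ rounds has*
$$T\ge c_0\Big(\frac{K^2}{\ln^2K}+\frac{\sigma^2}{\varepsilon^2}\Big).$$

(ii) *If (C4) is dropped, then, even for oracles with variance at most $\sigma^2$ at every point,*
$$T\ge c_0\frac{K^2}{\ln^2K}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).$$

*Proof.* Let $N$ be the largest integer with $24\sqrt N(1+\ln N)\le K$. For large $K$, it is at least $2$ and has order $K^2/\ln^2K$. Take $\mathcal H=(\mathbb R^d)^N$ with $d>N$, and let $C=B(0,R)$ and $x_0=0$. Let $u_1,\dots,u_N$ be independent, with $u_i$ uniform on the unit sphere of the $i$-th block. Let $U$ be the matrix with these columns, and define

$$Ax=4\varepsilon\,UG(U^{\mathsf T}x/\varrho),\qquad\varrho=12\varepsilon/L .$$

By Lemma 4.1, (C1) holds, and $x^*=\varrho U\bar x$ is a zero of $A$ with $\|x^*\|\le R/2$.

By (M), we have $\langle Ax,x\rangle\ge-R\|Ax\|/2$. If $\|x\|=R$ and $\mu\ge0$, then

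$$\|Ax+\mu x\|^2\ge\|Ax\|^2-\mu R\|Ax\|+\mu^2R^2\ge\tfrac34\|Ax\|^2 .$$

Thus $\operatorname{res}(x)\ge\frac{\sqrt3}2\|Ax\|$ on $C$. In particular,

$$\langle u_N,x\rangle\le\varrho/2\quad\Longrightarrow\quad\operatorname{res}(x)>\varepsilon . \tag{4.2}$$

**Claim.** A deterministic method that uses at most $N-1$ exact values of $A$ succeeds with probability at most $4R^2N^2/(\varrho^2(d-N))$.

After padding, let $x^1,\dots,x^{N-1}$ be its queries and let $x^N$ be its output. Consider a modified run in which the $n$-th answer is truncated to the first $n$ blocks.

Fix $l$, and condition on all $u_i$ with $i\ne l$. For $n\le l$, the point $x^n$ depends on $u_l$ only through the numbers $\langle u_l,x^i\rangle$ with $i<n$. Apply Gram–Schmidt to the $l$-th blocks of $x^1,\dots,x^l$. This gives vectors $v_1,\dots,v_l$, where a dependent step contributes the zero vector. Given $\langle u_l,v_i\rangle$ for $i<n$, the vector $v_n$ is determined, and the component of $u_l$ orthogonal to $v_1,\dots,v_{n-1}$ has a rotation invariant distribution. Hence $\mathbb E\langle u_l,v_n\rangle^2\le1/(d-N)$, and so

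$$\mathbb E\max_{n\le l}\langle u_l,x^n\rangle^2\le\frac{R^2N}{d-N}.$$

By Markov's inequality and the union bound, outside an event of the claimed probability we have $|\langle u_l,x^n\rangle|\le\varrho/2$ whenever $n\le l\le N$. In that case Lemma 4.1 shows that truncation changes no answer. The modified run is then the true run, and its output fails by (4.2). This proves the claim.

Now let $F(x,\xi)=\xi Ax/\alpha$, where $\xi$ is Bernoulli with mean $\alpha\in(0,1]$. Suppose that $T\le(N-1)/(8\alpha)$. By Markov's inequality, with probability at least $3/4$ at most $(N-1)/2$ rounds have $\xi=1$. Conditionally on such a sample sequence and on the internal randomness of the method, the claim applies. For large $d$, the success probability averaged over $U$ is below $2/3$, so the method fails on some instance. Consequently,

$$T>\frac{N-1}{8\alpha}. \tag{4.3}$$

The variance of $F$ is at most $16\varepsilon^2(1/\alpha-1)$. Taking $1/\alpha=1+\sigma^2/(16\varepsilon^2)$ in (4.3) proves (ii). For $\alpha=1$ the oracle satisfies (C3) and (C4), which gives the first term in (i).

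For the second term, let $\sigma>0$, $C=[-R,R]$ and $x_0=0$. Take

$$F_\pm(x,\xi)=4\varepsilon x/R\mp2\varepsilon+\xi,\qquad\xi\sim\mathcal N(0,\sigma^2).$$

Conditions (C1)–(C4) hold for $K\ge4$. The $\varepsilon$-solutions of the two instances have opposite signs. The two laws of the observations must therefore have total variation distance at least $1/3$. Their Kullback–Leibler divergence is at most $8T\varepsilon^2/\sigma^2$, so Pinsker's inequality gives $T\ge\sigma^2/(36\varepsilon^2)$. The larger of the two lower bounds is at least half their sum, and (i) follows. □

### 4.2. An example under the Minty condition

Let (C1′) be the condition that $A$ is $L$-Lipschitz and that the solution $x^*$ in (C2) satisfies (M). The next theorem uses an infinite-dimensional space. It shows that neither Theorem 3.5 nor Theorem 3.6 can hold under this weaker condition.

**Theorem 4.3.** *There are absolute constants $c_1,c_2,K_1>0$ such that the following holds for $K\ge K_1$.*

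(i) *A method that solves the class (C1′), (C2)–(C4) in $T$ rounds has $T\ge c_1L^2R^2\sigma^2/\varepsilon^4$. This is true even for additive Gaussian noise.*

(ii) *Suppose that operator values may have arbitrary errors of size $c_2\varepsilon^2/(LR)$. Then no fixed number of queries suffices to find an $\varepsilon$-solution with probability $2/3$ on all instances satisfying (C1′) and (C2).*

*Proof.* Take $Q$ and $k_0$ from Lemma 2.4, and let $K\ge24k_0$. Put

$$\varrho=\frac{4k_0\varepsilon}L,\qquad\nu=\frac{4\varepsilon\varrho}R=\frac{16k_0\varepsilon^2}{LR}\le\varepsilon .$$

Let $\mathcal H=\mathbb R^d\times\ell^2$, $C=B(0,R)\times B(0,\varrho)$ and $x_0=0$. Let $\psi$ equal $1$ on $(-\infty,1/4]$, equal $0$ on $[1/2,\infty)$, and be affine in between. For a unit vector $u\in\mathbb R^d$, define

$$A_u(z,w)=\psi\big(\langle u,z\rangle/R\big)\,\big(-\nu u,\ 2\varepsilon Q(w/\varrho)\big).$$

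Its Lipschitz constant is at most $2\varepsilon k_0/\varrho+12\varepsilon/R\le L$, and it vanishes at $x^*=(Ru,0)$. For $x=(z,w)\in C$,

$$\langle A_ux,x-x^*\rangle\ge\psi\big(\langle u,z\rangle/R\big)\,(\nu R/2-2\varepsilon\varrho)=0 .$$

So (C1′) and (C2) hold. The vector $Q(w/\varrho)$ has norm one, and it is the outward unit normal when $\|w\|=\varrho$. Therefore

$$\langle u,z\rangle\le R/4\quad\Longrightarrow\quad\operatorname{res}(z,w)\ge2\varepsilon . \tag{4.4}$$

Choose $u$ uniformly on the unit sphere. For fixed $z$ with $\|z\|\le R$, the standard spherical cap estimate gives

$$\mathbb P(\langle u,z\rangle>R/4)\le e^{-d/32}. \tag{4.5}$$

(i) We may assume $\sigma>0$. Take $F(x,\xi)=A_ux+(\xi,0)$, where $\xi$ is centred Gaussian with covariance $\sigma^2/d$ times the identity. Then (C3) and (C4) hold. Let $\mathcal E$ be the event that some query, or the output, satisfies $\langle u,z\rangle>R/4$.

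Let $\mathbb P_1$ be the joint law of $u$, the internal randomness and the observations when $\psi$ is replaced by $1$. This run agrees with the true run until $\mathcal E$ occurs. By (4.4), the true success probability is at most $\mathbb P_1(\mathcal E)$.

Let $\mathbb P_0$ be the corresponding law when the term $-\nu u$ is deleted as well. This run is independent of $u$, so (4.5) gives $\mathbb P_0(\mathcal E)\le(2T+1)e^{-d/32}$. In each round, the two experiments differ by a shift of one Gaussian vector by $-\nu u$. Hence

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{T\nu^2d}{2\sigma^2}.$$

The data processing inequality implies $\mathbb P_1(\mathcal E)\ln(1/\mathbb P_0(\mathcal E))\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\ln2$. For large $d$, we conclude that

$$\frac23\le\frac{T\nu^2d/(2\sigma^2)+\ln2}{d/32-\ln(2T+1)} .$$

Letting $d\to\infty$ gives $T\ge\sigma^2/(24\nu^2)$, which proves (i).

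(ii) Answer $(0,2\varepsilon Q(w/\varrho))$ whenever $\langle u,z\rangle\le R/4$, and answer exactly otherwise. The error is at most $\nu$, so we may take $c_2=16k_0$. The answers do not depend on $u$ until $\mathcal E$ occurs. By (4.4) and (4.5), a method with $T$ queries succeeds with probability at most $(T+1)e^{-d/32}$. This is below $2/3$ for large $d$. □

## 5. Conclusions

For Lipschitz pseudo-monotone variational inequalities with known $L$ and $R$, we have proved the following.

(1) Operator values need only be accurate to the target residual, up to a polylogarithmic factor. Under the Minty condition alone, errors of order $\varepsilon^2/(LR)$ already rule out every dimension-independent guarantee.

(2) With unbiased two-point samples that are Lipschitz in mean square, and a known variance bound, the dimension-independent complexity is $(L^2R^2+\sigma^2)/\varepsilon^2$, up to logarithmic factors. This is the cost of the problem with exact values plus the cost of estimating one operator value.

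(3) If the mean-square condition is dropped, or if pseudo-monotonicity is replaced by the Minty condition, order $\varepsilon^{-4}$ is necessary up to logarithmic factors.

The constants and logarithmic powers are large and have not been optimized, and we make no claim about practical performance. We have not treated self-adaptive parameters, the fixed point constraint of [20], or mean-square Lipschitz samples that can be evaluated only once.
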